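# SETS OF EXPONENTS IN THE ITERATIVE SCHEME GENERATING METHOD: AN ARITHMETIC CRITERION AND A LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo's unified iterative scheme treats a normally $N$-generalized hybrid mapping $S$ in a Hilbert space by averaging the powers $S,\dots,S^N$. We ask which sets $D$ of exponents can replace $\{1,\dots,N\}$ without losing weak convergence, when the weight of each exponent has a positive lower limit. A set works for all such mappings of all orders if and only if, for every $m$, more than half of the residue classes modulo $m$ contain infinitely many of its elements. A finite set that works for all mappings of order $N$ must have at least $N-8$ elements, so the known number $N$ is optimal up to an additive constant. The counterexamples are discontinuous, as the class permits.

*2020 Mathematics Subject Classification.* 47H09, 47J26, 11B37.

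*Key words and phrases.* Iterative scheme generating method, normally $N$-generalized hybrid mapping, demiclosedness, Skolem–Mahler–Lech theorem.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed, and convex. We write $F(S)$ for the fixed point set of a mapping $S:C\to C$, and $\mathbb N=\{1,2,\dots\}$. The mapping $S$ is *normally $N$-generalized hybrid* [8] if there are real polynomials $\alpha(\zeta)=\sum_{j=0}^N\alpha_j\zeta^j$ and $\beta(\zeta)=\sum_{j=0}^N\beta_j\zeta^j$ with $\alpha(1)=1\ge\beta(1)$ such that

$$
\sum_{j=0}^N\alpha_j\|S^jx-Sy\|^2\le\sum_{j=0}^N\beta_j\|S^jx-y\|^2\quad\text{for all }x,y\in C. \tag{1.1}
$$

This is the usual definition, after normalizing the coefficients and changing the sign of $\beta$. We call $N$ the *order*. Nonexpansive mappings correspond to $\alpha=\zeta$ and $\beta=1$.

Mann's iteration [10] averages $x$ and $Sx$, and Kirk [3] considered averages of several powers. For hybrid mappings of higher order, Maruyama, Takahashi, and Yao [11] and Kondo and Takahashi [8] used all the powers that occur in the defining inequality. Kondo [7] recently combined these averages with Cesàro means in the iterative scheme generating method (ISGM) of [5, 6].

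Let $D\subset\mathbb N$ be nonempty and let $T:C\to C$. With $D$ as the set of exponents, that scheme reads

$$
x_1\in C,\qquad x_{n+1}=a_ny_n+\sum_{d\in D}b_n^{(d)}S^dz_n+c_n\frac1n\sum_{k=0}^{n-1}T^kw_n. \tag{1.2}
$$

At each step the weights are nonnegative, their sum is $1$, and only finitely many are nonzero. They satisfy

$$
\liminf_{n\to\infty}a_nb_n^{(d)}>0\quad\text{for each }d\in D,\qquad \liminf_{n\to\infty}a_nc_n>0. \tag{1.3}
$$

The points $y_n,z_n,w_n\in C$ are arbitrary, subject to

$$
\begin{gathered}
\max\{\|y_n-q\|,\|z_n-q\|,\|w_n-q\|\}\le\|x_n-q\|\quad(q\in F(S)\cap F(T)),\\
x_n-y_n\to0,\qquad x_n-z_n\to0.
\end{gathered}\tag{1.4}
$$

We call $D$ **$N$-sufficient** if, for all $H$ and $C$, every sequence satisfying (1.2)–(1.4) converges weakly to a common fixed point whenever $S$ is normally $N$-generalized hybrid, $T$ is quasi-nonexpansive and mean-demiclosed, and $F(S)\cap F(T)\neq\emptyset$. The conditions on $T$ are recalled in Section 3. Theorem 4.3 and Lemma 3.2 of [7] give the following result.

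**Theorem 1.1** ([7]). *The set $\{1,\dots,N\}$ is $N$-sufficient.*

Remark 4.2 of [7] contrasts the Mann–Ishikawa part, which depends on the order, with the Cesàro part, which does not. This raises two questions. Which sets of exponents make the Mann–Ishikawa part independent of the order? For a given order, how many powers can be removed?

Let $R_m(D)$ be the set of residue classes modulo $m$ that contain infinitely many elements of $D$. We call $D$ a **majority set** if

$$
|R_m(D)|>m/2\quad\text{for every }m\in\mathbb N.
$$

**Theorem 1.2.** *A nonempty set $D\subset\mathbb N$ is $N$-sufficient for every $N$ if and only if it is a majority set.*

**Theorem 1.3.** *Let $N\ge9$. If a finite set $D$ is $N$-sufficient, then some block of $N-6$ consecutive positive integers contains at least $N-8$ elements of $D$. In particular, $|D|\ge N-8$.*

For example, the primes and the squares both fail at order $4$. The much thinner set $\{j!+j:j\ge3\}$ works at every order, although none of its finite subsets works at order $10$. We know of no earlier characterization of the sets of exponents for this class, and of no earlier lower bound on their size that grows with $N$.

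Sections 2 and 3 collect the tools and the classes of mappings that we use. Theorem 1.2 is proved in Section 4 and Theorem 1.3 in Section 5. Section 6 treats particular sets and a randomized scheme, and Section 7 states what remains open.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence. The first lemma is standard; see [11].

**Lemma 2.1.** *For finitely many $u_i\in H$ and real numbers $t_i$ with $\sum_i t_i=1$,*

$$
\Big\|\sum_it_iu_i\Big\|^2=\sum_it_i\|u_i\|^2-\sum_{i<j}t_it_j\|u_i-u_j\|^2.
$$

**Lemma 2.2.** *Let $\Omega\subset H$ be nonempty, closed, and convex, with metric projection $P_\Omega$. Suppose that $\|x_{n+1}-q\|\le\|x_n-q\|$ for all $q\in\Omega$ and all $n$. Then $P_\Omega x_n$ converges to some $\hat x\in\Omega$. If every weak cluster point of $\{x_n\}$ lies in $\Omega$, then $x_n\rightharpoonup\hat x$.*

The first assertion is due to Takahashi and Toyoda [12]. For the second, let $v$ be a weak cluster point. Passing to the limit in $\langle x_n-P_\Omega x_n,P_\Omega x_n-v\rangle\ge0$ gives $v=\hat x$.

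A polynomial $p(\zeta)=\sum_jp_j\zeta^j$ acts on a scalar or vector sequence $f$ by

$$
(pf)_i=\sum_jp_jf_{i+j}.
$$

Products of polynomials act by composition. We say that $p$ *annihilates* $f$ if $pf=0$.

**Lemma 2.3** (Skolem–Mahler–Lech [9]). *If a nonzero polynomial annihilates a complex sequence $\{f_k\}_{k\ge0}$, then there is $m\in\mathbb N$ such that, for all sufficiently large $k$, whether $f_k=0$ depends only on $k$ modulo $m$.*

We also need a standard consequence of the solution formula for linear recurrences.

**Lemma 2.4.** *If a nonzero polynomial $p$ annihilates a bounded complex sequence $\{f_j\}_{j\in\mathbb Z}$, then $f$ is a linear combination of the sequences $\{\omega^j\}$ with $p(\omega)=0$ and $|\omega|=1$.*

## 3. NONLINEAR MAPPINGS

We use the terminology of [4, 7]. A mapping $T:C\to C$ is

- *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T)$;
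- *$N$-demiclosed* if $z_n\rightharpoonup z$ and $z_n-T^jz_n\to0$ for $j=1,\dots,N$ imply $z\in F(T)$;
- *mean-demiclosed* if, for every bounded sequence $\{w_n\}$ in $C$, all weak cluster points of $\frac1n\sum_{k=0}^{n-1}T^kw_n$ lie in $F(T)$.

For quasi-nonexpansive $T$, the set $F(T)$ is closed and convex.

**Lemma 3.1** ([8]; see [7, Lemma 3.2]). *A normally $N$-generalized hybrid mapping with a fixed point is quasi-nonexpansive and $N$-demiclosed.*

Our counterexamples share one feature. We call $S:C\to C$ a **$D$-trap** if $F(S)=\{0\}$ and there is a unit vector $e_0$ such that

$$
K=\{x\in C:\langle x,e_0\rangle>1\}
$$

is nonempty and $\langle S^dx,e_0\rangle=1$ for all $x\in K$ and $d\in D$.

**Lemma 3.2.** *If there is a normally $N$-generalized hybrid $D$-trap, then $D$ is not $N$-sufficient.*

*Proof.* Take $T=I$, $y_n=z_n=w_n=x_n$, and $x_1\in K$. If $x_n\in K$, then

$$
\langle x_{n+1},e_0\rangle-1=(a_n+c_n)(\langle x_n,e_0\rangle-1).
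$$

Thus, for any weights with $a_n>0$, the sequence stays in $K$, and $0$ is not a weak cluster point. Such weights can satisfy (1.3): take $a_n=1/3$, take $b_n^{(d)}=2^{-d}/3$ for $d\le n$ and $b_n^{(d)}=0$ for $d>n$, and let $c_n$ be the remaining weight. $\square$

## 4. MAIN RESULTS

We first show that a hybrid orbit on a sphere is constant if it returns to its initial point along a majority set.

**Lemma 4.1.** *Let $D$ be a majority set and let $\alpha,\beta$ be real polynomials with $\alpha(1)=\beta(1)=1$. Let $\{v_k\}_{k\ge0}$ be a sequence of constant norm in a real Hilbert space. Suppose that $v_d=v_0$ for all $d\in D$ and that*

$$
\sum_j\alpha_j\|v_{i+j}-v_{k+1}\|^2\le\sum_j\beta_j\|v_{i+j}-v_k\|^2\quad(i,k\ge0). \tag{4.1}
$$

*Then $v_k=v_0$ for all $k$.*

*Proof.* Since $|R_2(D)|=2$, the set $D$ is unbounded and contains an odd number.

Let $V$ be the closed linear span of the vectors $v_k-v_0$. All the $v_k$ have the same component in $V^\perp$, and subtracting it preserves the hypotheses. We may therefore assume that $v_k\in V$ for all $k$. It then suffices to prove $v_0=0$. As the norms are equal, (4.1) says that

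$$
E(i,k):=\langle(\alpha v)_i,v_{k+1}\rangle-\langle(\beta v)_i,v_k\rangle\ge0. \tag{4.2}
$$

*Step 1: the means tend weakly to zero.* We have

$$
u\in V\ \text{ and }\ \langle u,v_{k+1}-v_k\rangle\ge0\ \text{ for all }k\quad\Longrightarrow\quad u=0. \tag{4.3}
$$

Indeed, $\langle u,v_k\rangle$ is nondecreasing and returns to its initial value along the unbounded set $D$. Hence it is constant, and $u\perp V$.

We now use the averaging argument familiar from nonlinear ergodic theory [1, 11]. Let $i_n\ge0$ be arbitrary, and let $u$ be a weak cluster point of $\frac1n\sum_{j=0}^{n-1}v_{i_n+j}$. A fixed shift of the indices changes this mean by $O(1/n)$. Averaging (4.2) over $i_n\le i<i_n+n$ therefore shows that $u$ satisfies the hypothesis of (4.3), so $u=0$. Consequently,

$$
\lim_{n\to\infty}\ \sup_{i\ge0}\Big|\frac1n\sum_{j=0}^{n-1}\langle v_{i+j},y\rangle\Big|=0\quad(y\in V). \tag{4.4}
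$$

*Step 2: a nonzero polynomial annihilates $\varphi_k=\langle v_k,v_0\rangle$.* If $\alpha=\beta$, then (4.2) and (4.3) give $\alpha v=0$, and hence $\alpha\varphi=0$. Assume that $\alpha\ne\beta$.

For $d\in D$, the equality $v_d=v_0$ gives

$$
\sum_{k=0}^{d-1}E(i,k)=\big\langle((\alpha-\beta)v)_i,\ v_0+\dots+v_{d-1}\big\rangle .
$$

Since $\zeta-1$ divides $\alpha-\beta$, the partial sums over $i$ of the right-hand side are bounded. As $E\ge0$ and $d$ can be arbitrarily large,

$$
\lim_{i\to\infty}E(i,k)=0\quad\text{for every }k. \tag{4.5}
$$

By a diagonal argument, choose $d_n\in D$ with $d_n\to\infty$ such that $v_{d_n+j}\rightharpoonup u_j\in V$ for every $j\in\mathbb Z$. Then $u_0=v_0$. Put $f^{(k)}_j=\langle u_j,v_k\rangle$. From (4.5) we get $\alpha f^{(k+1)}=\beta f^{(k)}$, and so

$$
\alpha^kf^{(k)}=\beta^kf^{(0)}\quad(k\ge0).
$$

Fix an odd $d\in D$ and put $p=\alpha^d-\beta^d$. This polynomial is nonzero because $\alpha$ and $\beta$ are real and distinct. Since $f^{(d)}=f^{(0)}$, we have $pf^{(0)}=0$. Hence $p\alpha^kf^{(k)}=0$ for every $k$.

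Let $Z$ be the finite set of zeros of $p\alpha$ on the unit circle. By Lemma 2.4, the polynomial $\prod_{\omega\in Z}(\zeta-\omega)$ annihilates every $f^{(k)}$. The $v_k$ span a dense subspace of $V$, so it also annihilates $\{u_j\}$. Its zeros are simple, and therefore

$$
u_j=\sum_{\omega\in Z}\omega^j\hat u_\omega
$$

for some vectors $\hat u_\omega$ in the complexification of $V$. We extend the inner product complex-bilinearly. By (4.4), the means of $\{u_j\}$ tend weakly to zero, so $\hat u_1=0$.

Now fix $i$ and pass to the limit in the other variable of $E$:

$$
0\le F_j:=\lim_{n\to\infty}E(i,d_n+j)=\sum_{\omega\in Z\setminus\{1\}}\omega^j\big\langle((\omega\alpha-\beta)v)_i,\hat u_\omega\big\rangle .
$$

For each $\omega\in Z$, it follows that

$$
\Big|\frac1n\sum_{j=0}^{n-1}\omega^{-j}F_j\Big|\le\frac1n\sum_{j=0}^{n-1}F_j\to0.
$$

Thus every coefficient in the expansion of $F_j$ vanishes. Since $i$ was arbitrary, $\omega\alpha-\beta$ annihilates $\{\langle v_k,\hat u_\omega\rangle\}_{k\ge0}$. As $v_0=\sum_{\omega\ne1}\hat u_\omega$, the polynomial

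$$
\prod_{\omega\in Z\setminus\{1\}}(\omega\alpha-\beta)
$$

annihilates $\varphi$. Its value at $1$ is $\prod(\omega-1)\ne0$.

*Step 3: counting the returns.* The sequence $\varphi_0-\varphi_k$ is also annihilated by a nonzero polynomial, and it vanishes on $D$. By Lemma 2.3, there is $m$ such that $\varphi_k=\varphi_0$ for all large $k$ whose class lies in $R_m(D)$. For all other $k$, the Cauchy–Schwarz inequality gives $\varphi_k\ge-\varphi_0$. By (4.4),

$$
0=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\varphi_k\ge\Big(\frac{2|R_m(D)|}{m}-1\Big)\|v_0\|^2.
$$

The factor in parentheses is positive, so $v_0=0$. $\square$

This yields a demiclosedness principle that does not depend on the order.

**Lemma 4.2.** *Let $D$ be a majority set and let $S:C\to C$ be normally $N$-generalized hybrid with a fixed point. Let $\{z_n\}\subset C$ be bounded, with $z_n-S^dz_n\to0$ for each $d\in D$. Then $z_n-S^kz_n\to0$ for each $k\in\mathbb N$, and every weak cluster point of $\{z_n\}$ lies in $F(S)$.*

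*Proof.* Fix $q\in F(S)$. Suppose that, for some $l$, the norm $\|z_n-S^lz_n\|$ is bounded away from zero along a subsequence. Pass to a further subsequence along which all the bounded quantities

$$
\langle S^iz_n-q,S^kz_n-q\rangle\quad(i,k\ge0)
$$

converge. The limits form a positive semidefinite matrix. Hence they equal $\langle v_i,v_k\rangle$ for some sequence $\{v_k\}$ in a real Hilbert space.

We have $v_d=v_0$ for $d\in D$, and $v_l\ne v_0$. By quasi-nonexpansiveness, $\|v_k\|$ is nonincreasing. It is constant because $D$ is unbounded, and positive because $v_l\ne v_0$.

Taking $x=z_n$ and $y=q$ in (1.1) gives $\|v_0\|^2\le\beta(1)\|v_0\|^2$ in the limit, so $\beta(1)=1$. Taking $x=S^iz_n$ and $y=S^kz_n$ gives (4.1). This contradicts Lemma 4.1. The last assertion follows from Lemma 3.1. $\square$

**Theorem 4.1.** *Let $D$ be a majority set. Let $S:C\to C$ be normally $N$-generalized hybrid for some $N$, and let $T:C\to C$ be quasi-nonexpansive and mean-demiclosed. Suppose that $\Omega=F(S)\cap F(T)\ne\emptyset$. Then every sequence satisfying (1.2)–(1.4) converges weakly to $\lim_nP_\Omega x_n$.*

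*Proof.* Apart from Lemma 4.2, the argument is that of [7]. Put $W_n=\frac1n\sum_{k=0}^{n-1}T^kw_n$ and let $q\in\Omega$. Each of $y_n$, $S^dz_n$, and $W_n$ is at most as far from $q$ as $x_n$ is. By Lemma 2.1,

$$
\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\sum_{d\in D}a_nb_n^{(d)}\|y_n-S^dz_n\|^2-a_nc_n\|y_n-W_n\|^2.
$$

Thus $\|x_n-q\|$ is nonincreasing, and all the sequences involved are bounded. From (1.3) and (1.4), we obtain $z_n-S^dz_n\to0$ for each $d\in D$, and $x_n-W_n\to0$.

A weak cluster point of $\{x_n\}$ is therefore a weak cluster point of both $\{z_n\}$ and $\{W_n\}$. It lies in $F(S)$ by Lemma 4.2 and in $F(T)$ by mean-demiclosedness. Lemma 2.2 gives the conclusion. $\square$

For the converse, three dimensions are enough.

**Theorem 4.2.** *Let $m,r\in\mathbb N$, with $m$ even. Suppose that the elements $d\ge r$ of $D$ occupy at most $m/2$ residue classes modulo $m$. Then there is a normally $(r+m-1)$-generalized hybrid $D$-trap $S:\mathbb R^3\to\mathbb R^3$.*

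*Proof.* Enlarge the occupied classes to a set $R$ of exactly $m/2$ classes, and fix a unit vector $e_0$. For each $\rho>1$, choose $r-1+m/2$ distinct points on the circle

$$
\Gamma_\rho=\{x:\|x\|=\rho,\ \langle x,e_0\rangle=1\}.
$$

Label $r-1$ of them $v_1^\rho,\dots,v_{r-1}^\rho$. Use the other $m/2$ points as the $v_k^\rho$ for which $r\le k<r+m$ and the class of $k$ lies in $R$. Use the negatives of these $m/2$ points for the remaining indices in that range. Extend the sequence by $v_{k+m}^\rho=v_k^\rho$ for $k\ge r$. Define

$$
Sx=\begin{cases}
0&\text{if }\|x\|\le1,\\
v_{k+1}^\rho&\text{if }x=v_k^\rho,\\
v_1^{\|x\|}&\text{otherwise.}
\end{cases}
$$

This is unambiguous because $v_1^\rho,\dots,v_{r+m-1}^\rho$ are distinct. For every $x$,

$$
\|Sx\|\le\|x\|,\qquad\sum_{j=r}^{r+m-1}S^jx=0.
$$

In particular, $F(S)=\{0\}$. Take $\alpha_j=\beta_j=1/m$ for $r\le j<r+m$, and let the other coefficients be zero. Then (1.1) reduces to $\|Sy\|^2\le\|y\|^2$, which holds.

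Finally, if $\langle x,e_0\rangle>1$, then $x$ is none of the $v_k^\rho$. Hence $S^dx=v_d^{\|x\|}\in\Gamma_{\|x\|}$ for all $d\in D$. $\square$

*Proof of Theorem 1.2.* Sufficiency is Theorem 4.1. If $D$ is not a majority set, then $|R_m(D)|\le m/2$ for some $m$. Since $|R_{2m}(D)|\le2|R_m(D)|$, we may take $m$ even. All sufficiently large elements of $D$ lie in the classes of $R_m(D)$, so Theorem 4.2 and Lemma 3.2 apply. $\square$

## 5. A LOWER BOUND FOR FINITE SETS OF EXPONENTS

**Theorem 5.1.** *Let $D\subset\mathbb N$ be finite and nonempty, and let $m\ge3$. Suppose that every block of $m$ consecutive positive integers contains at least three integers outside $D$. Then there is a normally $(m+6)$-generalized hybrid $D$-trap on a bounded, closed, and convex subset of a separable Hilbert space.*

Theorem 1.3 follows by taking $m=N-6$ and applying Lemma 3.2.

We will construct orbits $\{v_k\}$ and a polynomial $\gamma$ with $\gamma(1)=0$ such that $\sum_j\gamma_j\|v_{i+j}-y\|^2$ dominates a fixed positive multiple of $|\langle v_i,y\rangle|$. The three missing exponents in each block provide the positivity at early times. Afterwards, the orbit moves slowly to the origin.

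*Proof.* Put $L=\max D$ and $M=m+5$. We choose positive parameters $\lambda$, $\varepsilon$, and $\delta$ in this order, always requiring

$$
\lambda\le\frac1{200},\qquad\varepsilon\le\frac12,\qquad\delta\le\frac{\varepsilon}{L+M}.
$$

In particular, $\delta\le1/18$. The letter $A$ denotes positive constants, which may change from line to line. They depend only on $D,m,\lambda$ and the functions $\eta,\psi$ fixed below. Constants $A_\varepsilon$ may also depend on $\varepsilon$. Neither kind depends on $\delta$.

*Step 1: the polynomial.* Define

$$
\gamma(\zeta)=(1-\zeta)(1-e^\delta\zeta)(1-2\zeta)P(\zeta),\qquad P(\zeta)=(1+\zeta)^3\sum_{j=0}^{m-1}(\zeta/\lambda)^j.
$$

Then $\deg\gamma=M$ and $\gamma(1)=0$. Set $\gamma_j=0$ for $j\notin[0,M]$, and put $\theta_j=\gamma_j\lambda^j$. As $\lambda\to0$, the coefficients of $\gamma(\lambda\zeta)$ tend to those of $1+\zeta+\dots+\zeta^{m-1}$, uniformly for $0<\delta\le1$. Fix $\lambda$ so that, for all such $\delta$,

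$$
\sum_{j=0}^{m-1}|\theta_j-1|+\sum_{j=m}^M|\theta_j|\le0.1.
$$

By the hypothesis on $D$,

$$
\sum_{j:\,i+j\notin D}\theta_j\ge2.9\quad(i\ge1),\qquad\theta_j\le1.1\quad\text{for all }j. \tag{5.1}
$$

We also have $|\gamma_j|\le A$. The polynomial $P$ has nonnegative coefficients and $P(0)=1$, so

$$
\gamma(e^{-2\delta})\le-(1-e^{-2\delta})(1-e^{-\delta})(2e^{-2\delta}-1)\le-\delta^2. \tag{5.2}
$$

*Step 2: the norms.* Fix a smooth nondecreasing function $\eta$ that vanishes on $(-\infty,1]$ and is a positive constant on $[2,\infty)$. Normalize it so that $h(s)=e^{-s/2}\eta(s)$ has integral $1$. Let $\nu$ solve

$$
\nu''+\nu'=-h,\qquad\nu=1\ \text{ on }(-\infty,1].
$$

Since $(e^s\nu')'\le0$, the function $\nu$ is nonincreasing. Since $\nu'+\nu=\int_s^\infty h\ge0$, we have $\nu(s)\ge e^{-s}$ for $s\ge0$. The same identity gives

$$
\nu(s)=4\eta(2)e^{-s/2}+\text{const}\cdot e^{-s}\quad(s\ge2). \tag{5.3}
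$$

Put $\nu_k=\nu(\delta k)$. We claim that

$$
(\gamma\nu)_i\ge\tfrac12\delta^2h(\delta i)\ge0. \tag{5.4}
$$

Let $\zeta$ act on functions by $(\zeta f)(s)=f(s+\delta)$. Two applications of the fundamental theorem of calculus give

$$
\begin{aligned}
&(1-\zeta)(e^\delta\zeta-1)(2\zeta-1)\nu(s)\\
&\qquad=\int_0^\delta\!\!\int_0^\delta e^{\tau}\big[2h(s+t+\tau+\delta)-h(s+t+\tau)\big]\,dt\,d\tau .
\end{aligned}
$$

As $h(s+t)\ge e^{-t/2}h(s)$ for $t\ge0$, the bracket is at least $(2e^{-\delta/2}-1)e^{-\delta}h(s)\ge h(s)/2$. Applying $P$ proves (5.4).

*Step 3: the orbits.* Let $H=\ell^2\oplus L^2(\mathbb R)$, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Fix a smooth function $\psi$ supported in $[0,1]$ with $\|\psi\|_{L^2}=1$. For $s\ge0$ and $k\ge0$, put

$$
\sigma(s)=\sqrt{\nu(s)-(1-\varepsilon)^2e^{-4s}},\qquad U(s)=\sigma(s)\psi(\cdot-s),
$$

$$
\bar g_k=(1-\varepsilon)e^{-2\delta k},\qquad\bar u_k=(-1)^kU(\delta k).
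$$

The function $\sigma$ is positive and smooth on $[0,\infty)$. By (5.3), it and its first three derivatives are bounded in absolute value by $A_\varepsilon e^{-s/4}$. The same bounds hold in norm for $U$. Up to sign, the factor $(1+\zeta)^3$ of $\gamma$ turns $\bar u$ into a third difference of $U$. Therefore

$$
\|\bar u_i\|\le A_\varepsilon e^{-\delta i/4},\qquad\|(\gamma\bar u)_i\|\le A_\varepsilon\delta^3e^{-\delta i/4}. \tag{5.5}
$$

For $1<\rho\le1+\varepsilon$, define

$$
v_k^\rho=\rho\big(g_ke_0+\sqrt{r_k}\,e_k+u_k\big),
$$

where

$$
(g_k,r_k,u_k)=\begin{cases}
(1,\ 0,\ 0)&\text{if }k=0,\\
(\rho^{-1},\ 1-\rho^{-2},\ 0)&\text{if }k\in D,\\
\big(\bar g_k-\lambda^k,\ \bar g_k^2-(\bar g_k-\lambda^k)^2,\ \bar u_k\big)&\text{otherwise.}
\end{cases}
$$

For $k\ge1$, we have $\lambda^k/\bar g_k\le2(\lambda e^2)^k\le1/11$. Hence

$$
0<r_k=\lambda^k(2g_k+\lambda^k)\le2.1\lambda^kg_k\quad(k\ge1,\ k\notin D). \tag{5.6}
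$$

For $d\in D$, we have $\delta d\le\varepsilon$, so $\nu_d=1$ and $1-3\varepsilon\le\bar g_d\le1$. It follows that

$$
|g_d-\bar g_d|\le3\varepsilon,\qquad0<r_d\le2\varepsilon,\qquad\|\bar u_d\|^2\le6\varepsilon. \tag{5.7}
$$

In all three cases,

$$
\|v_k^\rho\|^2=\rho^2\nu_k,\qquad\tfrac13e^{-2\delta k}\le g_k\le3e^{-2\delta k}. \tag{5.8}
$$

Let $C$ be the closed convex hull of $0$ and all the $v_k^\rho$ with $k\ge0$. It lies in the ball of radius $1+\varepsilon$.

*Step 4: the main estimate.* Since $\gamma(1)=0$, the function

$$
Q_i^\rho(y):=\sum_j\gamma_j\|v_{i+j}^\rho-y\|^2=\rho^2(\gamma\nu)_i-2\langle(\gamma v^\rho)_i,y\rangle \tag{5.9}
$$

is affine in $y$. We show that, for suitable $\varepsilon$ and $\delta$, there is $\Lambda>0$ with

$$
|\langle v_i^\rho,y\rangle|\le\Lambda Q_i^\rho(y)\quad(i\ge1,\ 1<\rho\le1+\varepsilon,\ y\in C). \tag{5.10}
$$

The points $y$ satisfying these inequalities form a closed convex set, which contains $0$ by (5.4). It therefore suffices to consider $y=v_k^{\rho'}$. We mark the coefficients belonging to $\rho'$ with primes.

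Put $s=\delta i$ and $t=\delta k$. Let $\chi$ be the indicator of $|s-t|\le2$, and let $\iota$ be the indicator of $i\le L$. Set

$$
X=e^{-2s-2t},\qquad Y=\chi e^{-s/2}.
$$

We estimate the three terms in

$$
J:=\frac{\langle(\gamma v^\rho)_i,v_k^{\rho'}\rangle}{\rho\rho'}=(\gamma g)_ig_k'+\gamma_{k-i}\sqrt{r_kr_k'}+\langle(\gamma u)_i,u_k\rangle .
$$

For the first term, (5.1), (5.2), and (5.7) give

$$
\begin{aligned}
(\gamma g)_i&=\gamma(e^{-2\delta})\bar g_i-\lambda^i\sum_{j:\,i+j\notin D}\theta_j+\sum_{j:\,i+j\in D}\gamma_j(g_{i+j}-\bar g_{i+j})\\
&\le-\tfrac12\delta^2e^{-2s}-2.9\lambda^i+A\varepsilon\iota .
\end{aligned}
$$

The second term vanishes unless $i\le k\le i+M$. In that range, if $k\notin D$, it is at most $2.31\lambda^ig_k'$ by (5.1) and (5.6). If $k\in D$, then $\iota=1$, and it is at most $A\varepsilon\iota g_k'$ by (5.7).

The third term vanishes if $\chi=0$, because $\delta M\le1$ and the supports are then disjoint. Suppose that $\chi=1$. By (5.7),

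$$
\|(\gamma u)_i-(\gamma\bar u)_i\|\le A\sqrt\varepsilon\,\iota .
$$

Also $\|u_k\|\le1$. If $\iota=1$, then $t\le3$, so $g_k'\ge e^{-6}/3$. Together with (5.5), these facts bound the third term by $A_\varepsilon\delta^3Y+A\sqrt\varepsilon\,\iota g_k'$.

Adding the three estimates and using (5.8), we get

$$
J\le-\tfrac16\delta^2X+A_\varepsilon\delta^3Y-\big(\tfrac12\lambda^i-A\sqrt\varepsilon\,\iota\big)g_k'.
$$

Now fix $\varepsilon$ so that $A\sqrt\varepsilon\le\lambda^L/2$ for the constant in this inequality. The expression in parentheses is then nonnegative for every $i$. By (5.4) and (5.9),

$$
Q_i^\rho(v_k^{\rho'})\ge\tfrac13\delta^2\big(h(s)+X\big)-A_\varepsilon\delta^3Y.
$$

Moreover, $Y\le A(h(s)+X)$. Indeed, $h(s)=\eta(2)e^{-s/2}$ when $s\ge2$, while $X\ge e^{-12}$ when $s<2$ and $\chi=1$. We can thus fix $\delta$ so small that

$$
Q_i^\rho(v_k^{\rho'})\ge\tfrac14\delta^2\big(h(s)+X\big)
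$$

for all $i,k,\rho,\rho'$.

On the other hand,

$$
|\langle v_i^\rho,v_k^{\rho'}\rangle|\le A(X+Y)\le A\big(h(s)+X\big).
$$

For $\chi=0$, the first inequality holds because only the $e_0$-components contribute. For $\chi=1$, it follows from the Cauchy–Schwarz inequality, (5.3), and (5.8). This proves (5.10) with $\Lambda=4A/\delta^2$.

*Step 5: the mapping.* For $k\ge1$, the vector $v_k^\rho$ determines $k$, because $r_k>0$. Its norm then determines $\rho$. Furthermore,

$$
\langle v_k^\rho,e_0\rangle=1\quad(k\in D),\qquad\langle v_k^\rho,e_0\rangle<1-\varepsilon^2\quad(k\ge1,\ k\notin D).
$$

So none of these vectors lies in $K=\{x\in C:\langle x,e_0\rangle>1\}$. The set $K$ contains $v_0^\rho$, and each $x\in K$ satisfies $1<\|x\|\le1+\varepsilon$. We may therefore define $S:C\to C$ by

$$
Sx=\begin{cases}
v_1^{\|x\|}&\text{if }x\in K,\\
v_{k+1}^\rho&\text{if }x=v_k^\rho\text{ with }k\ge1,\\
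0&\text{otherwise.}
\end{cases}
$$

Then $F(S)=\{0\}$ and $S^dx=v_d^{\|x\|}$ for $x\in K$, so $S$ is a $D$-trap. Since $\nu$ is nonincreasing, $\|Sy\|\le\|y\|$ for all $y\in C$.

It remains to verify (1.1). Take

$$
\alpha=\zeta(1-2\Lambda\gamma),\qquad\beta=\zeta(1+2\Lambda\gamma).
$$

Both polynomials have degree $m+6$ and take the value $1$ at $\zeta=1$. If $Sx=0$, then (1.1) is the inequality $\|Sy\|^2\le\|y\|^2$. Otherwise $Sx=v_i^\rho$ for some $i\ge1$, and (1.1) reads

$$
\|v_i^\rho-Sy\|^2-\|v_i^\rho-y\|^2\le2\Lambda\big(Q_i^\rho(y)+Q_i^\rho(Sy)\big).
$$

The left-hand side is at most $2|\langle v_i^\rho,y\rangle|+2|\langle v_i^\rho,Sy\rangle|$, so this follows from (5.10). $\square$

## 6. APPLICATION TO PARTICULAR SETS OF EXPONENTS

**Corollary 6.1.**

(i) *Every set of upper natural density greater than $1/2$ is $N$-sufficient for all $N$. This includes the squarefree numbers.*

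(ii) *Neither the primes nor the squares form a $4$-sufficient set.*

(iii) *The set $\{j!+j:j\ge3\}$ is $N$-sufficient for all $N$, but none of its nonempty finite subsets is $10$-sufficient.*

*Proof.* (i) The upper density of $D$ is at most $|R_m(D)|/m$ for every $m$, so Theorem 4.1 applies. The squarefree numbers have density $6/\pi^2$.

(ii) Use Lemma 3.2 and Theorem 4.2, with $(m,r)=(2,3)$ for the primes and $(m,r)=(4,1)$ for the squares.

(iii) For $j\ge m$, we have $j!+j\equiv j\pmod m$, so the set is a majority set. Each block of four consecutive integers contains at most one of its elements. Hence Theorem 5.1 applies to every nonempty finite subset with $m=4$. $\square$

Measuring a set by the residue classes that it meets goes back to Buck [2], and $\{j!+j\}$ is a standard example in that subject.

**Remark 6.1.** For nonexpansive $S$, the condition $\gcd D=1$ is enough for the conclusion of Lemma 4.2. Indeed, for $k>l$,

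$$
\|z-S^{k-l}z\|\le\|z-S^kz\|+\|z-S^lz\|,
$$

and the Euclidean algorithm applies. Thus the primes and the squares do work for nonexpansive mappings.

The majority criterion also governs a scheme that uses only one power at each step.

**Corollary 6.2.** *Let $d_1,d_2,\dots$ be independent random positive integers with a common distribution $\pi$ whose support is $D$. The following statements are equivalent:*

(i) *$D$ is a majority set.*

(ii) *For all $H$, $C$, and $N$, every normally $N$-generalized hybrid $S:C\to C$ with a fixed point, and every $x_1\in C$, the sequence*

$$
x_{n+1}=\tfrac12\big(x_n+S^{d_n}x_n\big)
$$

*almost surely converges weakly to a fixed point of $S$.*

*Proof.* Each $x_n$ takes only countably many values, so no measurability of $S$ is needed. Assume (i) and let $q\in F(S)$. By Lemma 2.1,

$$
\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\tfrac14\|x_n-S^{d_n}x_n\|^2.
$$

Taking expectations and summing gives

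$$
\sum_{d\in D}\pi(d)\,\mathbb E\sum_n\|x_n-S^dx_n\|^2\le4\|x_1-q\|^2.
$$

Almost surely, therefore, $x_n-S^dx_n\to0$ for all $d\in D$. Lemmas 4.2 and 2.2 give (ii).

If (i) fails, take the $D$-trap from the proof of Theorem 1.2 and start in $K$. The sequence then stays in $K$ almost surely. $\square$

## 7. CONCLUDING REMARKS

We have determined the sets of exponents for which the Mann–Ishikawa part of the ISGM, under (1.3) and (1.4), handles normally generalized hybrid mappings of all orders. For a single order $N$, the least size of an $N$-sufficient set lies between $N-8$ and $N$. We have not determined its exact value.

The mappings in Theorems 4.2 and 5.1 are discontinuous, and the second acts in an infinite-dimensional space. We leave open whether Theorem 1.3 remains true when only continuous mappings, or only finite-dimensional spaces, are allowed.
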